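\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Threshold-Based Arm Selection in Monotonic Bandits:\\
The Regret Lower Bounds from Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a monotonic bandit with a threshold $\tau$, the learner should play the
first arm above $\tau$, the $\ell$-th arm above it, or the arm nearest to it.
Varude, Chaudhary, Kaushik and Chaporkar derived a logarithmic regret lower
bound for each objective from the Graves--Lai theorem. We prove these bounds,
with the same constants, by averaging the logarithm of
$M+N\le(1+M)(1+N)$, where $N$ counts the pulls of the optimal arm and $M$ the
remaining pulls. No optimization problem, data-processing inequality or
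testing inequality is needed. The proof covers every instance whose optimal
mean differs from $\tau$. At the remaining instances the bounds as originally
stated are false: we give a uniformly good algorithm whose regret is bounded
there.
\end{abstract}

\section{Introduction}
A clinician who wants the weakest effective dose knows that efficacy grows
with the dose, but does not know where it reaches the required level. An
engineer who wants the lowest adequate transmit power is in the same position.
Both face a bandit whose arms are ordered by their means, and whose optimal
arm is determined by a threshold $\tau$.

Varude et al.~\cite{VCKC} gave asymptotic regret lower bounds for three
problems of this kind. The basic one, their Theorem~1, concerns the first arm
above $\tau$. Each bound involves only the arms next to the threshold. This
paper proves all three from first principles.

\subsection{Related Work}
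Lai and Robbins~\cite{LR} introduced the idea on which such bounds rest, ours
included: change one arm so that the optimal arm changes, and compare the two
instances through their likelihood ratio. Graves and Lai~\cite{GL} extended it
to structured models, where the constant is the value of a semi-infinite linear
program. The proofs in~\cite{VCKC} quote that theorem, partition the set of
bad parameters and solve the program. The arms that we change are those singled
out by their solution.

The shortest earlier method known to us is due to Garivier, M\'enard and
Stoltz~\cite{GMS}. It is written for reward maximization but applies equally
here. It computes the divergence between the laws of two histories, applies
the data-processing inequality on an enlarged probability space to reach a
binary divergence, and bounds that divergence from below through the binary
entropy. Lattimore and Szepesv\'ari~\cite[Ch.~16]{LS} follow the same first
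step with a test event, Markov's inequality and the Bretagnolle--Huber
inequality. We keep the first step, which is linearity of expectation, and need
none of the others.

Recent work retains this scheme. Ramdas~\cite{Ram} runs the argument
of~\cite{GMS} on a uniformly chosen round, and Balsubramani~\cite{Bal}
measures the loss in its data-processing and testing steps.

Applying Jensen's inequality to a statistic multiplied by a likelihood ratio,
as we do, is the usual proof of the Donsker--Varadhan inequality~\cite{DV}.
What we have not seen elsewhere is its combination with the factorization
$M+N\le(1+M)(1+N)$ to obtain a regret bound.

Our counterexample is related to the bounded-regret results of Bubeck, Perchet
and Rigollet~\cite{BPR} and of Lattimore and Munos~\cite{LM}. It recognizes an
exact value of a mean by a shrinking band, in the manner of Cover~\cite{Cov}.

\subsection{Our Contributions}
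\begin{enumerate}
\item \textbf{A direct proof for threshold crossing.} Theorem~\ref{thm:1} is
proved from the concavity of the logarithm, without quoting any result on
bandits or on relative entropy.
\item \textbf{The other objectives.} The inequality obtained in that proof
also gives Theorems~\ref{thm:2} and~\ref{thm:3}. These three theorems are
numbered as in~\cite{VCKC}.
\item \textbf{The exact range of validity.} We assume that the optimal mean
is not exactly $\tau$, a condition absent from~\cite{VCKC}.
Theorem~\ref{thm:4} shows that the bounds fail at every instance this
excludes. It plays no part in the proofs of the bounds.
\end{enumerate}

\section{Model and Objectives}
There are $K\ge2$ arms and a known threshold $\tau\in(0,1)$. As in the
analysis of~\cite{VCKC}, rewards are Bernoulli, so an instance is a vector of
means $\theta=(\mu_1,\dots,\mu_K)\in[0,1]^K$. In round $t$ a policy $\pi$,
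which may be randomized, uses the past to choose an arm $A_t$. It then observes
a fresh reward $X_t\in\{0,1\}$ with mean $\mu_{A_t}$. We write $\P_\theta$ and
$\E_\theta$ for the resulting law and expectation.

Let $k'=\min\{k:\mu_k\ge\tau\}$. The optimal arm $k^*$ depends on the
objective:
\begin{enumerate}
\item[(i)] \emph{threshold crossing:} $k^*=k'$;
\item[(ii)] \emph{$\ell$-th arm above the threshold:} $k^*=k'+\ell-1$, for a
given $\ell\ge1$;
\item[(iii)] \emph{threshold proximity:} $k^*=\arg\min_k|\mu_k-\tau|$.
\end{enumerate}

\subsection{Monotonic Structure}
An instance is \emph{feasible} if $\mu_1<\dots<\mu_K$ and the objective
designates exactly one of the $K$ arms. Decreasing means are handled by
reversing the labels. The bounds are stated on the set $\Theta_\tau$ of
feasible instances with $\mu_1<\tau\le\mu_K$.

\subsection{Regret Definition}
Let $t_k(T)$ be the number of pulls of arm $k$ in the first $T$ rounds, and
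let $\Delta_k=|\mu_{k^*}-\mu_k|$. The regret at $\theta$ is
\[
R^\pi(T)=\sum_{k=1}^K\Delta_k\,\E_\theta[t_k(T)].
\]
A pull of an arm other than the optimal one is a \emph{mistake}. The means are
distinct, so at each feasible instance the expected number of mistakes is at
most a constant times the regret.

\section{Asymptotic Lower Bound on Regret}\label{sec:lb}
A policy is \emph{uniformly good} if its regret is $o(T^a)$ for every $a>0$ at
every feasible instance. Put $p(1,x)=x$ and $p(0,x)=1-x$, and let
\[
I(x,y)=x\log\frac{x}{y}+(1-x)\log\frac{1-x}{1-y},
\]
where a term with coefficient zero is zero. We read $c/0$ as $+\infty$ for
$c>0$. An \emph{alternative} to $\theta$ is a feasible instance $\lambda$ whose
optimal arm is not $k^*$, and in which every changed mean lies in $(0,1)$.

\begin{theorem}[Threshold crossing]\label{thm:1}
If $\pi$ is uniformly good for objective (i), then at every
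$\theta\in\Theta_\tau$ with $\mu_{k^*}\ne\tau$,
\[
\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}
\ge\frac{\Delta_{k^*-1}}{I(\mu_{k^*-1},\tau)}.
\]
\end{theorem}

\begin{proof}
Let $\lambda$ be any alternative, and let $H$ be the history of the first $T$
rounds. The policy's factors cancel in the likelihood ratio
\[
Z=\frac{\P_\lambda(H)}{\P_\theta(H)}
=\prod_{t=1}^T\frac{p(X_t,\lambda_{A_t})}{p(X_t,\mu_{A_t})},
\]
which is positive and finite $\P_\theta$-almost surely. Given the past, a pull
of arm $k$ adds $I(\mu_k,\lambda_k)$ to $-\log Z$ on average. Hence
$-\E_\theta\log Z=\sum_k I(\mu_k,\lambda_k)\,\E_\theta[t_k(T)]$.

Let $N=t_{k^*}(T)$ and $M=T-N$. Then $TZ\le(1+M)\cdot(1+N)Z$. Take logarithms
and expectations, and apply Jensen's inequality to each of the two factors.
Since $\E_\theta[(1+N)Z]\le\E_\lambda[1+N]$ by the definition of $Z$, we get
\begin{equation}\label{eq:key}
\log T-\sum_k I(\mu_k,\lambda_k)\,\E_\theta[t_k(T)]
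\le\log(1+\E_\theta M)+\log(1+\E_\lambda N).
\end{equation}
The pulls counted by $M$ are mistakes under $\theta$, and those counted by $N$
are mistakes under $\lambda$. So $\E_\theta M$ and $\E_\lambda N$ are $o(T^a)$
for every $a>0$, and the right side of \eqref{eq:key} is $o(\log T)$. In
particular, if $\lambda$ changes arm $k$ only, then
\begin{equation}\label{eq:one}
\liminf_{T\to\infty}\frac{\E_\theta[t_k(T)]}{\log T}
\ge\frac1{I(\mu_k,\lambda_k)}.
\end{equation}

Now raise $\mu_{k^*-1}$ to $\tau$. As $\tau<\mu_{k^*}$, the means remain
strictly increasing, and arm $k^*-1$ becomes optimal. Apply \eqref{eq:one} and
multiply by $\Delta_{k^*-1}$.
\end{proof}

Uniform goodness says exactly that $\log(1+\text{expected mistakes})$ is
$o(\log T)$. The factorization produces two terms of this form, which is why
nothing remains to be estimated. The objective entered only in the last
paragraph of the proof, so \eqref{eq:key} and \eqref{eq:one} hold for the other
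objectives too.

\begin{theorem}[$\ell$-th arm above the threshold]\label{thm:2}
If $\pi$ is uniformly good for objective (ii), then at every
$\theta\in\Theta_\tau$ with $\mu_{k^*}\ne\tau$ (which is automatic for
$\ell\ge2$),
\[
\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}
\ge\frac{\Delta_{k'}}{I(\mu_{k'},\tau)}\,\mathbf 1\{k^*\ne K\}
+\frac{\Delta_{k'-1}}{I(\mu_{k'-1},\tau)},
\]
where the first term is zero if $k^*=K$.
\end{theorem}

\begin{proof}
If $\mu_{k'}>\tau$, raising $\mu_{k'-1}$ to $\tau$ gives an alternative with
optimal arm $k^*-1$. If $k^*\ne K$, lowering $\mu_{k'}$ to any
$x\in(\mu_{k'-1},\tau)$ gives an alternative with optimal arm $k^*+1$. Under
these respective conditions, \eqref{eq:one} and the limit $x\uparrow\tau$ give
\begin{equation}\label{eq:two}
\liminf_{T\to\infty}\frac{\E_\theta[t_{k'-1}(T)]}{\log T}
\ge\frac1{I(\mu_{k'-1},\tau)},
\qquad
\liminf_{T\to\infty}\frac{\E_\theta[t_{k'}(T)]}{\log T}
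\ge\frac1{I(\mu_{k'},\tau)}.
\end{equation}
Weighting by the gaps and adding proves the theorem when $\mu_{k'}>\tau$.

Suppose that $\mu_{k'}=\tau$, so that $k'<k^*$ and $\Delta_{k'}>0$. If
$k^*\ne K$, the second bound in \eqref{eq:two} is $+\infty$, and we are done.
If $k^*=K$, put $\rho=I(\mu_{k'-1},\tau)/\Delta_{k'-1}$ and choose
$y\in(\tau,\mu_{k'+1})$ so close to $\tau$ that $I(\tau,y)\le\rho\Delta_{k'}$.
Replacing $(\mu_{k'-1},\mu_{k'})$ by $(\tau,y)$ gives an alternative with
optimal arm $k^*-1$, for which the sum in \eqref{eq:key} is at most
$\rho R^\pi(T)$. Hence $\liminf R^\pi(T)/\log T\ge1/\rho$.
\end{proof}

The same two changes treat the $\ell$-th arm \emph{below} the threshold,
$k^*=\max\{k:\mu_k<\tau\}-\ell+1$. Lowering $\mu_{k'}$ now always gives an
alternative, and raising $\mu_{k'-1}$ gives one if $k^*\ne1$ and
$\mu_{k'}>\tau$. Throughout $\Theta_\tau$ the lower bound is therefore
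\[
\frac{\Delta_{k'}}{I(\mu_{k'},\tau)}
+\frac{\Delta_{k'-1}}{I(\mu_{k'-1},\tau)}\,\mathbf 1\{k^*\ne1\},
\]
the first term being already infinite when $\mu_{k'}=\tau$.

\begin{theorem}[Threshold proximity]\label{thm:3}
If $\pi$ is uniformly good for objective (iii), then at every
$\theta\in\Theta_\tau$ with $\mu_{k^*}\ne\tau$,
\[
\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}
\ge\frac{\Delta_k}{I(\mu_k,\,2\tau-\mu_{k^*})},
\]
where $k=k^*-1$ if $\mu_{k^*}>\tau$ and $k=k^*+1$ if $\mu_{k^*}<\tau$.
\end{theorem}

\begin{proof}
Arm $k$ exists because $\mu_1<\tau\le\mu_K$. The points strictly nearer to
$\tau$ than $\mu_{k^*}$ form an open interval $J$ with endpoints $\mu_{k^*}$
and $2\tau-\mu_{k^*}$. It contains no mean, so it lies between $\mu_k$ and
$\mu_{k^*}$. Moving $\mu_k$ to any $x\in J$ therefore preserves the order and
makes $k$ the unique optimal arm. Apply \eqref{eq:one}, let
$x\to2\tau-\mu_{k^*}$, and multiply by $\Delta_k$.
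\end{proof}

If instances with two nearest arms are admitted under some tie-breaking rule,
the same proof gives the bound $+\infty$ at those instances.

\section{An Algorithm for the Excluded Instances}
The case $\mu_{k^*}=\tau$ arises for objective (iii) and for objective (i),
which is also (ii) with $\ell=1$. Any instance that keeps this mean then keeps
the optimal arm, so the set of bad parameters in~\cite{VCKC} is empty.
Algorithm~\ref{alg} shows that the bounds themselves fail. In round $t$ it uses
the counts $n_k=t_k(t-1)$ and the empirical means $\tilde\mu_k$, and it breaks
ties toward the smallest index.

\begin{algorithm}[ht]
\caption{Sampling with priority at the threshold}\label{alg}
\begin{algorithmic}[1]
\STATE Pull every arm once
\FOR{$t=K+1,K+2,\dots$}
\IF{some arm has $|\tilde\mu_k-\tau|\le n_k^{-1/4}$}
\STATE (a) Pull such an arm
\ELSIF{$\min_k n_k<(\log t)^4$}
\STATE (b) Pull an arm with the smallest count
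\ELSE
\STATE (c) Pull the arm that the objective selects for
$(\tilde\mu_1,\dots,\tilde\mu_K)$, or arm $K$ if there is none
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounded regret at the threshold]\label{thm:4}
For objectives (i) and (iii), Algorithm~\ref{alg} has regret $O((\log T)^4)$
at every feasible instance, and is thus uniformly good. Its regret is $O(1)$
whenever $\mu_{k^*}=\tau$.
\end{theorem}

\begin{proof}
For these objectives an arm with mean $\tau$ is optimal. Fix an integer
$g_0\ge1$ such that $2g_0^{-1/4}<|\mu_k-\tau|$ for all $k\ne k^*$. If
$\mu_{k^*}\ne\tau$, the inequalities that determine $k^*$ are strict. In that
case take $g_0$ so large that the objective also selects $k^*$ for every vector
within $g_0^{-1/4}$ of $\theta$ in each coordinate.

Draw an infinite reward sequence for each arm in advance, and let
$\tilde\mu_{k,n}$ be the mean of the first $n$ rewards of arm $k$. Let $G$ be
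the least integer $g\ge g_0$ such that
$|\tilde\mu_{k,n}-\mu_k|\le n^{-1/4}$ for all $k$ and all $n\ge g$.
Hoeffding's inequality~\cite{Hoe},
$\P_\theta(|\tilde\mu_{k,n}-\mu_k|>u)\le2e^{-2nu^2}$ for $u>0$, gives for
integers $g\ge g_0$
\[
\P_\theta(G>g)\le2K\sum_{n\ge g}e^{-2\sqrt n}=O(e^{-\sqrt g}).
\]
So $\E_\theta G$ and $\sum_t\P_\theta(G>(\log t)^4)$ are finite. A mistake
costs at most $1$, and we count the mistakes of each rule.

Rule (a) pulls an arm $k\ne k^*$ only while $n_k<G$, so it makes at most $KG$
mistakes.

Rule (b) is used at most $K(\log T)^4$ times. If $\mu_{k^*}=\tau$, rule (a)
applies whenever $n_{k^*}\ge G$. Rule (b) then pulls arm $k$ only while
$n_k\le n_{k^*}<G$, so it is used at most $KG$ times.

If rule (c) is used in a round $t$ with $G\le(\log t)^4$, every count is at
least $G$. This is impossible when $\mu_{k^*}=\tau$, since rule (a) would
apply. Otherwise rule (c) selects $k^*$, by the choice of $g_0$. Its expected
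number of mistakes is thus at most $\sum_t\P_\theta(G>(\log t)^4)$. Adding the
three counts and the $K$ initial pulls proves both claims.
\end{proof}

The bounds stated in~\cite{VCKC} are positive throughout $\Theta_\tau$. They
therefore hold at an instance of $\Theta_\tau$ if and only if
$\mu_{k^*}\ne\tau$.

\section{Limitations}
Inequality \eqref{eq:key} is chosen for the brevity of its proof. We claim no
improvement on the finite-horizon bounds of~\cite{GMS,LS}, and we do not decide
whether the algorithms of~\cite{VCKC} attain the constants.

We have taken the feasible instances to be those with a valid optimal arm,
following Section~II of~\cite{VCKC}. One could instead require uniform goodness
on $\Theta_\tau$ only. The alternatives used for
Theorems~\ref{thm:1}--\ref{thm:3} lie in $\Theta_\tau$ unless arm $1$ is raised
to $\tau$, provided $x$ is taken near its limit in Theorem~\ref{thm:3}. Under
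that reading Theorem~\ref{thm:3} is unchanged, and so are
Theorems~\ref{thm:1} and~\ref{thm:2} for $k'\ge3$. They cannot be extended to
$k'=2$: when $K=\ell+1$, arm $K$ is optimal throughout $\Theta_\tau$, and
always pulling it has zero regret there.

\section{Conclusion}
The regret lower bounds for the three threshold objectives follow from
$T\le(1+M)(1+N)$, the concavity of the logarithm, and a change of the means
next to the threshold. They hold exactly when the optimal mean differs from
$\tau$. When it equals $\tau$, a uniformly good policy can have bounded regret.

\begin{thebibliography}{99}
\bibitem{VCKC} C.~Varude, J.~Chaudhary, S.~Kaushik and P.~Chaporkar,
``Threshold-based optimal arm selection in monotonic bandits: Regret lower
bounds and algorithms,'' arXiv:2509.02119, 2025.
\bibitem{LR} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive
allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6, pp.~4--22, 1985.
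\bibitem{GL} T.~L. Graves and T.~L. Lai, ``Asymptotically efficient adaptive
choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control
Optim.}, vol.~35, pp.~715--743, 1997.
\bibitem{GMS} A.~Garivier, P.~M\'enard and G.~Stoltz, ``Explore first, exploit
next: The true shape of regret in bandit problems,'' \emph{Math. Oper. Res.},
vol.~44, pp.~377--399, 2019.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}.
Cambridge University Press, 2020.
\bibitem{Ram} A.~Ramdas, ``Asymptotically optimal regret in stochastic bandits
via log-optimal asymptotic e-values,'' arXiv:2612.15875, 2026.
\bibitem{Bal} A.~Balsubramani, ``Instance-dependent sequential limits as an
exact information ledger,'' arXiv:2610.42133, 2026.
\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan, ``Asymptotic evaluation of
certain Markov process expectations for large time. IV,'' \emph{Comm. Pure
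Appl. Math.}, vol.~36, pp.~183--212, 1983.
\bibitem{BPR} S.~Bubeck, V.~Perchet and P.~Rigollet, ``Bounded regret in
stochastic multi-armed bandits,'' in \emph{Proc. COLT}, 2013.
\bibitem{LM} T.~Lattimore and R.~Munos, ``Bounded regret for finite-armed
structured bandits,'' in \emph{Proc. NIPS}, 2014.
\bibitem{Cov} T.~M. Cover, ``On determining the irrationality of the mean of a
random variable,'' \emph{Ann. Statist.}, vol.~1, pp.~862--871, 1973.
\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\end{thebibliography}
\end{document}
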